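# Hardness of Approximation for Packing Rods and Segments in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifting strategy yields approximation schemes for packing congruent objects, in time exponential in their aspect ratio. We show that in three dimensions, when the objects may be rotated, polynomial time does not suffice even for a crude approximation. Packing congruent rectangular rods into a union of $n$ grid cubes is at least as hard to approximate as label cover. It is therefore NP-hard to approximate within any power of $\log n$, and no ratio $2^{(\log n)^{1-\epsilon}}$ is attainable unless NP has quasi-polynomial algorithms. The same bounds hold for choosing disjoint rods from $n$ given congruent ones and, under randomized reductions, for choosing disjoint segments from $n$ given unit segments. In the plane both selection problems have quasi-polynomial approximation schemes. For congruent convex polytopes with an unrestricted number of faces, selection is NP-hard to approximate within $n^{1-\epsilon}$.

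**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Packing, aspect ratio, geometric independent set, shifting strategy, label cover

## 1. Introduction

This paper concerns three problems of packing long, thin objects in three-dimensional space. The first is *rod packing*, which arises when beams are to be cut from a block with flaws. A region is given as a union of $n$ unit cubes of a grid. One wants to place in it as many nonoverlapping $k\times k\times L$ boxes, or *rods*, as possible. All positions and orientations are allowed. The *aspect ratio* is $\alpha=L/k$.

The second problem is *rod selection*. Here $n$ congruent rods are given in fixed positions, and a largest subfamily of pairwise disjoint rods is sought. The third, *segment selection*, is the same problem for $n$ segments of unit length. Each segment is specified by a rational endpoint and a rational direction vector.

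Hochbaum and Maass [10] introduced the shifting strategy and obtained an approximation scheme for packing squares into a region of a planar grid. They observed that it extends to higher dimensions and arbitrary orientations. Their schemes take time exponential in the ratio $D/\tilde D$ of an object's diameter to the side of its largest inscribed cube. They removed this dependence for covering with axis-parallel blocks, and proposed using approximate local algorithms to speed up their schemes. For translates of a convex body, an affine map makes the ratio bounded. The question is what can be done when the body may be rotated.

Approximation schemes are known for selecting among fat objects in any fixed dimension [5], and the running time of shifting is conditionally optimal for unit balls [3]. In the plane, selection among arbitrary polygons or segments has a quasi-polynomial scheme [1]. There is a polynomial scheme for planar segments with finitely many directions and bounded length ratio [4]. In space, selection is APX-hard for axis-parallel boxes [6] and NP-hard for lines [12]. Constant ratios have recently been excluded for covering planar points with lines [14]. We know of no earlier result that excludes a constant ratio for any of our three problems.

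Our main result is that all three are at least as hard to approximate as label cover. The reduction is deterministic for the two rod problems and randomized for segments. In particular, unless NP has quasi-polynomial algorithms, no polynomial algorithm for rods has ratio $2^{(\log x)^{1-\epsilon}}$, whether $x$ denotes $n$ or $\alpha$. Under the Projection Games Conjecture the bound becomes a fixed power of $x$. Thus $D/\tilde D$ cannot be eliminated from the exponent, and the planar scheme of [1] has no counterpart in space.

As in the reduction of Feige et al. [9], each object represents one way of satisfying one constraint. The difficulty is that a rod has only a few degrees of freedom, and it must meet or avoid many other rods in a prescribed pattern. We let each of its two ends represent one variable.

The basic construction is given in Section 2 and applied to rods in Section 3. Section 4 treats segments, which need an additional smoothing argument. Section 5 contains a simpler complementary result for objects with many faces, and Section 6 lists what remains open.

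We write $|\mathrm{OPT}|$ for the optimum of a packing or selection instance. An algorithm has *ratio* $\rho$ if it always returns a value between $|\mathrm{OPT}|/\rho$ and $|\mathrm{OPT}|$. It need not exhibit a packing.

## 2. The Fan Construction

A *game*, or label cover instance, has left variables $U$, right variables $V$, labels $0,\dots,R-1$, and a list $E$ of constraints. Constraint $e$ names variables $u(e)\in U$ and $v(e)\in V$ and a set $\pi_e$ of permitted pairs of labels. Let $\mathrm{opt}$ be the largest number of constraints satisfied by one labeling of the variables. The *value* of the game is $\mathrm{opt}/|E|$. We may assume $\mathrm{opt}\ge1$. Put $M=\max(2,|U|,|V|,|E|,R)$, and identify each of $U$, $V$, $E$ with a subset of $\{0,\dots,M-1\}$.

All our rods will run between two parallel walls. Near the left wall, the rods belonging to one copy of a left variable form a nearly flat fan. A rod's label determines its starting point in the fan. The same arrangement is used at the right wall, turned through a right angle.

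Set
$$B=2M^5,\qquad N=BM,\qquad H=NM^2,\qquad \Lambda=10^4H^2,\qquad \sigma=\frac1{2\Lambda N}.$$
A *track* is a tuple $\tau=(i,j,e,a,b)$ with $0\le i,j<B$, $e\in E$ and $(a,b)\in\pi_e$. Associate with it the integers
$$X=iM+u(e),\quad Y=jM+v(e),\quad p=(aN+Y)M+e,\quad q=(bN+X)M+e.$$
They determine the track, and satisfy $0\le X,Y<N$ and $0\le p,q<H$. The position of $\tau$ at time $s\in[0,1]$ is the planar point
$$c_\tau(s)=(1-s)\,(\Lambda X,\;p)+s\,(q,\;\Lambda Y).$$

Two tracks are *compatible* if $X=X'$ implies $a=a'$, and $Y=Y'$ implies $b=b'$. They are *inverted* if
$$X=X'\ \text{ and }\ (a-a')(Y-Y')<0,\qquad\text{or}\qquad Y=Y'\ \text{ and }\ (b-b')(X-X')<0.$$

**LEMMA 2.1 (THE FAN LEMMA).** *Let $\tau\ne\tau'$ be tracks, and let $d(s)=|c_\tau(s)-c_{\tau'}(s)|$.*

(i) *For $1/3\le s\le2/3$, we have $d(s)\ge1/3$.*

(ii) *If the tracks are compatible, then $d(s)\ge1/2$ for all $s\in[0,1]$.*

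(iii) *If the tracks are inverted, then $d(s)\le10^{-4}$ for some $s\in[\sigma,1-\sigma]$.*

PROOF. Write $\Delta$ for the difference between corresponding quantities of the two tracks. Then
$$c_\tau(s)-c_{\tau'}(s)=\bigl((1-s)\Lambda\,\Delta X+s\,\Delta q,\ \ (1-s)\Delta p+s\Lambda\,\Delta Y\bigr).\tag{2.1}$$
If $\Delta X\neq0$ and $s\le2/3$, the first coordinate has absolute value at least $\Lambda/3-H>1$. If $\Delta Y\ne0$ and $s\ge1/3$, the same holds for the second. If $\Delta X=\Delta Y=0$, then (2.1) equals $(s\Delta q,(1-s)\Delta p)$, where $(\Delta p,\Delta q)$ is a nonzero integer vector. This proves (i). It also proves (ii) when both $\Delta X$ and $\Delta Y$ are nonzero.

Suppose the tracks are compatible and $\Delta X=0\ne\Delta Y$. Then $\Delta p=M\Delta Y+\Delta e$ is a nonzero integer with the sign of $\Delta Y$. The second coordinate of (2.1) therefore has absolute value at least 1. The case $\Delta Y=0\ne\Delta X$ is symmetric. If both vanish, then $\Delta p=\Delta q=\Delta e\ne0$, and $d(s)\ge\max(s,1-s)$. This proves (ii).

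For (iii), assume by symmetry that $\Delta X=0$ and $\Delta a\,\Delta Y<0$. Now $\Delta p$ has the sign of $\Delta a$, so the second coordinate vanishes at
$$s=\frac{|\Delta p|}{|\Delta p|+\Lambda|\Delta Y|}\in\Bigl[\sigma,\frac H\Lambda\Bigr].$$
At that time the first coordinate has absolute value $s|\Delta q|\le H^2/\Lambda=10^{-4}$. Q.E.D.

Avoiding inversions forces the labels in a fan to be monotone. Since there are many more indices $i,j$ than labels, this is almost as good as forcing them to be constant.

**LEMMA 2.2.** *There are $B^2\,\mathrm{opt}$ pairwise compatible tracks. Every set of tracks without an inverted pair has at most $B^2(\mathrm{opt}+1)$ members.*

PROOF. For the first claim, fix an optimal labeling. For each pair $(i,j)$ and each satisfied constraint, take the track carrying the assigned labels.

Now let $I$ contain no inverted pair, and consider its tracks with a fixed $X$. Among them, $j<j'$ implies $a\le a'$. Hence at most $R-1$ values of $j$ occur with more than one label $a$. For each such $j$, call the pair $(\lfloor X/M\rfloor,j)$ *mixed*. Do the same symmetrically for each $Y$.

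There are at most $2NM=2BM^2$ mixed pairs, and each pair $(i,j)$ has at most $M^3$ tracks. Mixed pairs therefore account for at most $2BM^5=B^2$ tracks of $I$.

If $(i,j)$ is not mixed, its tracks in $I$ give at most one label to each variable. They correspond to distinct constraints, all satisfied by this partial labeling. There are thus at most $\mathrm{opt}$ of them. Q.E.D.

## 3. Hardness of Selecting and Packing Rods

We turn the tracks into rods, and then take a grid region that barely contains these rods. The main point to check is that free placement in this region offers no advantage.

**THEOREM 3.1.** *From a game one can construct, in deterministic polynomial time, an instance of rod selection and an instance of rod packing. Both have $n,\alpha\le M^{O(1)}$ and satisfy*
$$B^2\,\mathrm{opt}\le|\mathrm{OPT}|\le B^2(\mathrm{opt}+1).\tag{3.1}$$

PROOF. Let $k=1000$, $W=10^4\Lambda N$ and $L=4W^2$. Use coordinates $(x,y,z)$, and give track $\tau$ the segment
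$$S_\tau=\{(sL,\ 10^4c_\tau(s)):0\le s\le1\}\subseteq[0,L]\times[0,W]^2.$$
Its angle with the $x$-axis is at most $1/W$. By Lemma 2.1, the middle thirds of distinct segments are more than 3000 apart. The segments of compatible tracks are more than 4900 apart.

Call the segment joining the centers of a rod's square faces its *core*. Place a rod with its core centered in $S_\tau$. Then approximate its rotation by a rational one, moving no point by more than $1/10$. Call the result $K_\tau$. These rods form the selection instance.

The region $\mathcal A$ of the packing instance is the union of all grid cubes that meet some $K_\tau$. It has polynomially many cubes. Since $k/\sqrt2+1/10+\sqrt3<710$, each point of $\mathcal A$ is within distance 710 of some $S_\tau$.

Compatible tracks have disjoint rods, so Lemma 2.2 gives the lower bound in (3.1) for both instances. Every solution of the selection instance is a packing in $\mathcal A$. It remains to bound the size of an arbitrary packing in $\mathcal A$.

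Let $K\subseteq\mathcal A$ be any $k\times k\times L$ rod. The endpoints of its core differ by at most $2W$ in their $(y,z)$-projections. They therefore differ by at least $\sqrt{L^2-4W^2}\ge L-1$ in $x$. Consequently the core makes an angle of at most $1/W$ with the $x$-axis. Since $\mathcal A$ lies in the slab $-710\le x\le L+710$, the core has a point $P(x)$ at every abscissa $x\in[711,L-711]$.

Consider the square cross sections of $K$ centered at $P(x)$, for $0.4L\le x\le0.6L$. Their union is connected, and each of its points is within 710 of the middle third of some segment. By the separation of the middle thirds, this is the same segment $S_\tau$ for all these points. Assign $K$ to the track $\tau$.

Let $\Pi$ be orthogonal projection along $S_\tau$, with the image of $S_\tau$ as origin. Two opposite corners of one of the squares are $P(x)\pm w$, where $|w|^2=500000$. The core makes an angle of at most $2/W$ with $S_\tau$. Hence the projection of $w$ has squared length at least $499999$. Both corners project to within 710 of the origin, and the parallelogram law gives
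$$|\Pi P(x)|^2\le710^2-499999<65^2\qquad(0.4L\le x\le0.6L).$$
The function $\Pi P(x)$ is affine. Extrapolating from $0.4L$ and $0.6L$ gives $|\Pi P(x)|\le5\cdot65=325$ throughout $[711,L-711]$.

For $1300\le x\le L-1300$, the rod $K$ contains the ball of radius 500 about $P(x)$. It therefore contains the ball of radius 170 about the point of $S_\tau$ with abscissa $x$. As $\sigma L>1300$, Lemma 2.1(iii) shows that two rods assigned to inverted tracks overlap. Two rods assigned to the same track overlap as well. The upper bound now follows from Lemma 2.2. Q.E.D.

We use two known results about games.

- By the PCP theorem [2] and parallel repetition [13], for every $t\ge1$, a 3SAT formula with $\nu$ variables can be transformed in time $\nu^{O(t)}$ into a game with $M\le\nu^{O(t)}$. The game has value 1 if the formula is satisfiable, and value at most $2^{-t}$ otherwise.
- For each constant $C$, it is NP-hard to distinguish value 1 from value at most $(\log M)^{-C}$ [7, Corollary 1.4].

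The Projection Games Conjecture [11] implies that the second statement holds with $M^{-c}$ in place of $(\log M)^{-C}$, for some $c>0$. The Exponential Time Hypothesis (ETH) excludes time $2^{o(\nu)}$ for 3SAT.

**COROLLARY 3.2.** *Let $x$ denote either $n$ or $\alpha$. Neither rod packing nor rod selection has a polynomial-time algorithm with ratio*

(a) *$(\log x)^C$, for any constant $C$, unless $\mathrm P=\mathrm{NP}$;*

(b) *$2^{(\log x)^{1-\epsilon}}$, for any $\epsilon\in(0,1)$, unless NP has quasi-polynomial algorithms;*

(c) *$x^{c/\log\log x}$, for a suitable $c>0$, assuming ETH;*

(d) *$x^c$, for a suitable $c>0$, assuming the Projection Games Conjecture and $\mathrm P\ne\mathrm{NP}$.*

PROOF. By (3.1), ratio $\rho$ distinguishes value 1 from value less than $1/(2\rho)$. Since $x\le M^{O(1)}$, this gives (a) and (d).

In the repeated game, $\log x=O(t\log\nu)$. For (b), take $t=\lceil(\log\nu)^{1/\epsilon}\rceil$. The reduction is quasi-polynomial, and $(\log x)^{1-\epsilon}=o(t)$. For (c), take $t=\lceil\sqrt\nu\rceil$. The reduction takes time $2^{o(\nu)}$, and $\log x/\log\log x=O(t)$. Q.E.D.

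*Remark.* Taking $t$ constant shows that, under ETH, each fixed ratio requires more than $2^{\alpha^c}n^{O(1)}$ time for some $c>0$. Exponential dependence on a power of the aspect ratio is thus unavoidable.

In the other direction, any maximal disjoint subfamily solves rod selection with ratio $O(\alpha)$. Indeed, a rod meeting a given rod contains a cube of side $k$ within distance $2k$ of it, and that neighborhood has volume $O(k^2L)$.

## 4. Application of the Technique to Segments

In Lemma 2.1(iii), inverted tracks nearly meet. For segments they must meet exactly, so the fans must be exactly flat. We give each fan a plane, and put each segment on the line where a left plane meets a right plane.

The two planes now determine both labels of the segment. A dishonest solution might exploit this dependence. The following lemma will show that it cannot. It is a discrete form of the familiar smoothing property of the Radon transform, proved by a standard exponential sum estimate.

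We choose the parameters anew:
$$B=12M^5,\quad m=(100B^2M^3)^2,\quad \eta=m^2,\quad K=m^3,\quad P=m^6,\quad H=m^7,\quad \Lambda=H^2.$$
For each label $a$, define an infinite matrix $A_a$. Its rows are pairs $(X,h)$ and its columns are pairs $(p,r)$, all of integers, with $0\le X<m$ and $0\le p<P$. The entry is 1 if
$$0\le r+pX-h-aK<\eta,$$
and is 0 otherwise. Norms below are Euclidean operator norms.

**LEMMA 4.1.** *For every label $a$,*
$$\|A_a\|\le\eta\sqrt{mP},\qquad \|A_a-A_0\|\le\frac7{\sqrt m}\,\eta\sqrt{mP}.$$

PROOF. Write $\omega(x)=\exp(2\pi\sqrt{-1}\,x)$, and take Fourier transforms in $h$ and $r$. At frequency $\xi\in[-1/2,1/2]$, the operator $A_a$ becomes $\omega(\xi aK)D(\xi)F_\xi$. Here $D(\xi)=\sum_{t=0}^{\eta-1}\omega(\xi t)$, and $F_\xi$ is the $m\times P$ matrix with entries $\omega(-\xi pX)$. The bounds $|D(\xi)|\le\eta$ and $\|F_\xi\|\le\sqrt{mP}$ give the first claim.

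For the second we must bound $|\omega(\xi aK)-1|\cdot|D(\xi)|\cdot\|F_\xi\|$. The first factor is always at most 2. There are three cases.

- If $|\xi|\le m^{-5}$, the first factor is at most $2\pi/m$, since $a<m$.
- If $|\xi|\ge1/(2m)$, then $|D(\xi)|\le1/(2|\xi|)\le\eta/m$.
- Otherwise $m^{-5}\le|\xi(X-X')|\le1/2$ whenever $X\ne X'$. Summing a geometric series bounds each off-diagonal entry of $F_\xi F_\xi^*$ by $m^5/2$ in absolute value. The diagonal entries equal $P$. Hence $\|F_\xi\|^2\le P+m^6/2\le2P$.

The claimed bound follows in each case. Q.E.D.

**THEOREM 4.2.** *From a game one can construct, in randomized polynomial time, a family of $M^{O(1)}$ unit segments in space and a number $Q>0$ such that, with probability at least $9/10$,*
$$\tfrac12Q\cdot\mathrm{opt}\le|\mathrm{OPT}|\le12Q\cdot\mathrm{opt}.$$

PROOF. A *site* is an integer tuple $w=(X,h,p,r)$ with
$$0\le X<m,\qquad0\le h<H,\qquad0\le p<P,\qquad-H\le r<2H.$$
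There are $S=3mPH^2$ sites. An ordered pair of sites $w=(X,h,p,r)$ and $w'=(Y,h',p',r')$ is *$(a,b)$-linked* if, for some $t,t'\in\{0,\dots,\eta-1\}$,
$$r'+p'X=h+aK+t,\qquad r+pY=h'+bK+t'.\tag{4.1}$$
Any choice of $X,Y,h,h',p,p',t,t'$ determines $r$ and $r'$ in the permitted range. So for each $(a,b)$ there are exactly $T=(mPH\eta)^2$ linked pairs. Given $w,Y,a,b$, there are at most $P\eta^2$ choices of $w'$, and symmetrically. We shall use the identity
$$mP\eta^2S=3T.\tag{4.2}$$

A *candidate* is a tuple $(w,w',e,a,b)$ such that $(a,b)\in\pi_e$ and the sites are $(a,b)$-linked. Its *left node* is $(u(e),w)$ and its *right node* is $(v(e),w')$. There are at most $J=2MS$ nodes in all.

*The segments.* In coordinates $(s,y,z)$, give left and right nodes the respective planes
$$y=(1-s)\Lambda X+s(r+\eta X)+\frac p\Lambda z+\varepsilon,$$
$$z=s\Lambda Y+(1-s)(r'+\eta Y)+\frac{p'}\Lambda y+\varepsilon'.$$
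Each node draws its perturbation $\varepsilon$ or $\varepsilon'$ independently from $J^5$ equally spaced numbers in $[0,1/20]$.

The normals of any four planes satisfy a nontrivial linear relation. A common point would force the same relation on their constant terms, which has probability at most $J^{-5}$. Thus, except with probability $1/J$, no four planes share a point. Assume that this holds.

A candidate's segment is the part with $0\le s\le1$ of the intersection of its two planes. Solve the two equations at $s=0$ and at $s=1$, and use (4.1). Since $\Lambda=H^2$, the coordinates $(y,z)$ are, each with error at most $1/10$,
$$\begin{aligned}&(\Lambda X,\ \ h+aK+\eta Y+t)&&\text{at }s=0,\\ &(h'+bK+\eta X+t',\ \ \Lambda Y)&&\text{at }s=1.\end{aligned}\tag{4.3}$$
A left plane has coordinates $(s,z)$, and $0\le\eta Y+t<K$. Comparing the orders of the endpoints in (4.3) gives the first two of the following facts. The third holds because no four planes share a point.

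1. Two segments with the same left node cross if $(a-a')(Y-Y')<0$.
2. Two segments with the same left node are disjoint if $a=a'$ and $Y\ne Y'$.
3. Two segments sharing neither node lie on disjoint lines.

Facts 1 and 2 have symmetric versions for right nodes.

In fact 2, the difference of the $z$-coordinates has the same sign at both ends, and absolute value at least $4/5$ there. Its slope is at most $2\Lambda m$ in absolute value. All three facts therefore survive extending the segments as far as $s=1+1/(4\Lambda m)$.

Now stretch the $s$-axis by the factor $L=(3\Lambda m)^2$. By (4.3), the segments then have lengths between $L$ and $L+1/2$. Extend each at its right end to length $L+1$. This keeps $s\le1+1/L$, so the facts still hold. After scaling, all segments have unit length.

Finally, retain each candidate independently with probability $\theta=1/(100MP\eta^2)$. Output the retained segments, and put
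$$Q=\theta T=\frac{mS}{300M}.$$

*The lower bound.* Fix an optimal labeling, and consider the $T\cdot\mathrm{opt}$ candidates that agree with it. Say that two of them *clash* if they have the same left node and the same $Y$, or the same right node and the same $X$. Candidates that do not clash have disjoint segments, by facts 2 and 3. Each clashes with at most $2MP\eta^2$ others.

The expected number of these candidates retained is $\mu=Q\cdot\mathrm{opt}$. The expected number of retained clashing pairs is at most $\mu/100$. By the inequalities of Chebyshev and Markov, except with probability $16/\mu+1/25$, at least $3\mu/4$ candidates and at most $\mu/4$ clashing pairs are retained. Deleting one member of each such pair leaves at least $\mu/2$ disjoint segments.

*The upper bound.* Divide $\{0,\dots,m-1\}$ into $B$ equal intervals, called *blocks*. A *description* $\varphi$ assigns a label or the symbol $*$ to each pair of a node and a block. It may use $*$ at most $R-1$ times per node. A candidate *obeys* $\varphi$ if
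$$\varphi(\text{left node},\text{block of }Y)\in\{a,*\},\qquad\varphi(\text{right node},\text{block of }X)\in\{b,*\}.$$
Every family of disjoint segments obeys some description. Indeed, by fact 1 the labels at a node are monotone from block to block, so at most $R-1$ blocks contain different labels.

We claim that at most $2T\cdot\mathrm{opt}$ candidates, counted before sampling, obey a fixed $\varphi$. By (4.2), the number that use a $*$ is at most
$$2MS\cdot M\cdot\frac mB\cdot M^3\cdot P\eta^2=\frac{6M^5T}B=\frac T2.\tag{4.4}$$
The five factors count the node, its starred block, the value in that block, the triple $(e,a,b)$, and the other site.

For sets $F,G$ of sites, let $Z_{ab}(F,G)$ be the number of $(a,b)$-linked pairs in $F\times G$. Up to ordering the indices, the matrix of this relation is a submatrix of $A_a\otimes A_b^{\mathsf T}$. Lemma 4.1 and (4.2) give
$$|Z_{ab}(F,G)-Z_{00}(F,G)|\le\frac{14}{\sqrt m}\,\eta^2mP\cdot S=\frac{42T}{\sqrt m}.\tag{4.5}$$

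For blocks $i,j$, let $F^{ij}_{u,a}$ consist of the sites $w$ with $X$ in block $i$ and $\varphi((u,w),j)=a$. Let $G^{ij}_{v,b}$ consist of the sites $w'$ with $Y$ in block $j$ and $\varphi((v,w'),i)=b$. The number of candidates obeying $\varphi$ without using a $*$ is
$$\sum_{i,j}\ \sum_{e\in E}\ \sum_{(a,b)\in\pi_e}Z_{ab}\bigl(F^{ij}_{u(e),a},\,G^{ij}_{v(e),b}\bigr).$$
Replace each $Z_{ab}$ by $Z_{00}$. By (4.5), the total error is at most $42B^2M^3T/\sqrt m<T/2$.

Group the new sum by the $T$ pairs $(w,w')$ that are $(0,0)$-linked. Such a pair determines $i$ and $j$. Its contribution is the number of constraints satisfied by the single partial labeling
$$u\mapsto\varphi((u,w),j),\qquad v\mapsto\varphi((v,w'),i).$$
This is at most $\mathrm{opt}$. With (4.4), we obtain at most $T\cdot\mathrm{opt}+T$ candidates, proving the claim.

A sum of independent indicators is at least $\lambda$ with probability at most $2^{-\lambda}$, provided $\lambda$ is at least six times its mean. Hence a fixed description is obeyed by $12Q\cdot\mathrm{opt}$ or more retained candidates with probability at most $2^{-12Q}$. There are at most $(R+1)^{JB}\le2^{2M^2BS}$ descriptions, whereas
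$$12Q=\frac{mS}{25M}\ge2M^2BS+10.$$
The upper bound therefore fails with probability at most $2^{-10}$. All the failure probabilities together are less than $1/10$. Q.E.D.

The proof of Corollary 3.2 now gives the following.

**COROLLARY 4.3.** *Segment selection has no polynomial-time algorithm with ratio*

(a) *$(\log n)^C$, for any constant $C$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;*

(b) *$2^{(\log n)^{1-\epsilon}}$, for any $\epsilon\in(0,1)$, unless NP has randomized quasi-polynomial algorithms;*

(c) *$n^{c/\log\log n}$, for a suitable $c>0$, assuming ETH for randomized algorithms;*

(d) *$n^c$, for a suitable $c>0$, assuming the Projection Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

## 5. Objects with Many Faces

Rods and segments are described by a fixed number of parameters. If the common shape may have many faces, it can store an entire graph, and polynomial hardness of selection needs no assumption beyond $\mathrm P\ne\mathrm{NP}$. The construction below is an algebraic adaptation of an idea of Erickson and Kim [8], who obtained arbitrarily many pairwise touching congruent polytopes from points on a helix.

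**THEOREM 5.1.** *Given a graph $G$ on $n$ vertices, one can construct in polynomial time $n$ congruent convex polytopes in space whose intersection graph is $G$ and whose ratio $D/\tilde D$ is at most $n^{O(1)}$.*

PROOF. Assume that $G$ has an edge. Put $t_i=2ni^2+i$ for $1\le i\le n$. The differences $t_j-t_i$, for ordered pairs $i\ne j$, are distinct. Let $\mathcal D$ be the set of these differences for adjacent $i,j$.

Identify $(x_1,x_2,x_3)$ with the polynomial $f(\zeta)=\zeta^4+x_1\zeta^3+x_2\zeta^2+x_3\zeta$, taken modulo constants. The substitution $f(\zeta)\mapsto f(\zeta-t_i)$ is an affine map $g_i$. Its linear part $U_i$ is lower triangular with unit diagonal. Let
$$C=\operatorname{conv}\{\zeta^2(\zeta-d)^2:d\in\mathcal D\}.$$

If $i$ and $j$ are adjacent, both $g_iC$ and $g_jC$ contain $(\zeta-t_i)^2(\zeta-t_j)^2$. If they are not, then $t_j-t_i\notin\mathcal D$. Evaluating at the vertices shows that the affine functional $f(t_j)-f(t_i)$ is at least 1 on $g_iC$ and at most $-1$ on $g_jC$.

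All coefficients are polynomially bounded. Thus, for a sufficiently small inverse polynomial $\beta$, the images of $C'=C+[-\beta,\beta]^3$ under the maps $g_i$ have intersection graph $G$. This remains true under sufficiently small inverse polynomial changes of the $U_i$.

It remains to make the maps rigid. The matrix $N_i=(U_i-I)(U_i+I)^{-1}$ is strictly lower triangular, and $U_i=(I+N_i)(I-N_i)^{-1}$. Define
$$\Gamma=\operatorname{diag}(1,\lambda,\lambda^2),\qquad W_i=\Gamma N_i\Gamma^{-1}-(\Gamma N_i\Gamma^{-1})^{\mathsf T},\qquad O_i=(I+W_i)(I-W_i)^{-1}.$$
Since $W_i$ is skew-symmetric, $O_i$ is a rotation. The entries of $\Gamma^{-1}W_i\Gamma-N_i$ are at most $\lambda^2n^{O(1)}$ in absolute value. For a sufficiently small inverse polynomial $\lambda$, we may therefore replace each $U_i$ by $\Gamma^{-1}O_i\Gamma$. Applying $\Gamma$ to the resulting family gives congruent copies of $\Gamma C'$, and this body has polynomially bounded ratio $D/\tilde D$. Q.E.D.

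Maximum independent set is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$ [15]. Hence selection among congruent convex polytopes in space is NP-hard to approximate within $n^{1-\epsilon}$, and also within some fixed positive power of $D/\tilde D$.

## 6. Conclusion

Rod packing has an approximation scheme for each fixed aspect ratio. When the ratio is part of the input, it is at least as hard to approximate as label cover. A faster approximate local algorithm therefore cannot make the shifting strategy polynomial in $D/\tilde D$ in three dimensions, unless $\mathrm P=\mathrm{NP}$.

Several questions remain. For rods and segments we obtain a fixed power of $n$ only under the Projection Games Conjecture, and it would be desirable to remove that assumption. The reduction for segments is randomized. It also depends on their endpoints, and says nothing about finding many pairwise disjoint lines. Finally, both fan constructions need the third dimension. They leave open whether congruent thin objects with arbitrary orientations admit a polynomial approximation scheme in the plane.
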